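# Local minimizers of the regularized gap function for uniquely solvable variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized gap function of the variational inequality problem $VI(X,F)$ is known to have no false stationary points when the Jacobian of $F$ is positive definite. We ask what remains true when only uniqueness of solutions is assumed. Suppose that each problem obtained by translating $X$ and adding a constant to $F$ has at most one solution. Then false stationary points may exist, even for affine $F$. We prove, however, that every local minimizer of the regularized gap function or of the D-gap function is a solution, provided that $X$ is polyhedral and $F$ is continuous, or that $X$ is bounded and $F$ is locally Lipschitz. Other closed convex sets are covered under an additional condition. No monotonicity is required.

*Key words:* variational inequality problem, regularized gap function, D-gap function, local minimizer, unique solvability, global convergence.

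## 1. Introduction

Let $X\subseteq R^n$ be a nonempty closed convex set and let $F:R^n\to R^n$ be continuous. The variational inequality problem $VI(X,F)$ asks for a point $x^*\in X$ with
$$\langle F(x^*),x-x^*\rangle\ge 0\quad\text{for all } x\in X .$$

Fix a symmetric positive definite matrix $G$, and for $\beta\ge1$ put
$$f_\beta(x):=\max\Big\{\langle F(x),x-y\rangle-\frac\beta2\langle x-y,G(x-y)\rangle \;\Big|\; y\in X\Big\}.$$
The function $f:=f_1$ is the regularized gap function of Auchmuty [1] and Fukushima [6]. It is nonnegative on $X$, and its zeros in $X$ are the solutions of $VI(X,F)$. For $\beta>1$, the D-gap function $g_\beta:=f-f_\beta$ has the same properties on all of $R^n$, see [12, 14]. A descent method applied to either function can be trapped at a local minimizer with positive value, so one needs conditions that exclude such points.

The usual conditions concern derivatives. Fukushima [6] showed that the stationary points of $f$ on $X$ are solutions if the Jacobian $F'(x)$ is positive definite. Kanzow and Fukushima [7] obtained the corresponding result for the D-gap function on a box when $F'(x)$ is a P-matrix. Facchinei and Pang [5, Chapter 10] gave necessary and sufficient conditions, in terms of $F'(x)^T$, for a given stationary point to be a solution. Ng and Tan [10] treated Lipschitz strongly monotone mappings, and Li and Ng [8] treated some nonsmooth nonmonotone ones. These results work through first-order information, so they do not decide whether a false stationary point, once present, is a local minimizer.

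Zhang and Yang [15] combined Newton's method with trust region steps for $f$. In their analysis positive definiteness is used for two purposes. It makes the problem and its Newton subproblems uniquely solvable, and it excludes false stationary points of $f$. This suggests the following question.

> *Does uniqueness of solutions, by itself, prevent $f$ from having false local minimizers?*

For $X=R^n$ the answer is classical. Here $f=\frac12\langle F,G^{-1}F\rangle$, and a continuous injective $F$ is an open mapping. Hence every local minimizer of $f$ is a zero of $F$, although false stationary points can occur, as for $F(x)=x^3-1$. With constraints this argument is not available, because $f$ is no longer the squared norm of the natural residual.

In this paper we prove a constrained version. Our hypothesis is that
$$VI(X+c,\;F-q)\ \text{ has at most one solution for all } c,q\in R^n. \tag{1}$$
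For affine $F$ the translations are redundant, and (1) says that the Newton subproblem has at most one solution whatever its constant term is. Under (1), we show that all local minimizers of $f$ on $X$ and of $g_\beta$ on $R^n$ are solutions in each of the following cases:

- $X$ is polyhedral;
- $X$ is bounded and $F$ is locally Lipschitz;
- $F$ is continuously differentiable and satisfies an $R_0$-type condition on the recession cone of $X$.

The matrix $G$ is arbitrary, and nothing is assumed about the rate at which solutions vary with $q$. We also give an affine problem that satisfies (1) and has a false stationary point, and we show that the translations cannot be dropped for nonlinear $F$.

The proof is topological, and two of its ideas come from elsewhere. Detecting the intersections of a graph with its translate as critical points of a difference of generating functions is standard in symplectic topology, see [13]. Ascending along a family of functions indexed by a sphere is used in the global inversion theorems of Nollet and Xavier [11] and Balreira [2]. Degree theory on general convex sets has also been used by Ma and Sun [9], for the different purpose of proving strong regularity. The link with gap functions is provided by the comparison inequality of Proposition 3.1.

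Section 2 fixes the hypotheses and collects elementary facts. Section 3 contains the main theorem and the examples. In Section 4 we apply the theorem to a safeguarded descent method. Section 5 states the questions that remain open.

## 2. Preliminaries

The change of variables $\tilde x=G^{1/2}x$, $\tilde X=G^{1/2}X$, $\tilde F(\tilde x)=G^{-1/2}F(x)$ replaces $G$ by the identity and preserves all hypotheses used below. We therefore take $G=I$ in the lemmas, propositions and proofs of Sections 2 and 3.

Let $P$ be the Euclidean projection onto $X$, and let $N(u)$ be the normal cone of $X$ at $u$, which is empty if $u\notin X$. Recall that $u=Pz$ if and only if $z-u\in N(u)$. The function $d(z):=\frac12\|z-Pz\|^2$ has the nonexpansive gradient $z-Pz$. Put
$$H_\beta(x):=P\big(x-F(x)/\beta\big),\qquad e_\beta(x):=x-H_\beta(x),\qquad H:=H_1,\qquad e:=e_1 .$$
The following facts are standard, see [5, Chapter 10].

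**Lemma 2.1** *Let $x\in R^n$ and $\beta\ge1$.*

(i) *$\beta e_\beta(x)-F(x)\in N(H_\beta(x))$, and $e_\beta(x)=0$ if and only if $x$ solves $VI(X,F)$.*

(ii) *$f_\beta(x)=\langle F(x),e_\beta(x)\rangle-\frac\beta2\|e_\beta(x)\|^2=\frac1{2\beta}\|F(x)\|^2-\beta\, d\big(x-F(x)/\beta\big)$.*

(iii) *$\|e(x)\|\le\beta\|e_\beta(x)\|$.*

We call
$$C:=\{(u'-u,\ \nu'-\nu)\mid \nu\in N(u),\ \nu'\in N(u')\}\subseteq R^n\times R^n$$
the set of *chords* of $X$.

**Definition 2.1** The mapping $F$ has *property* (U) on a set $V\subseteq R^n$ if
$$\big(x'-x,\ F(x)-F(x')\big)\notin C\quad\text{for all distinct } x,x'\in V .$$
It has *property* (U\*) on $V$ if the same holds with $C$ replaced by its closure.

**Lemma 2.2**

(i) *$F$ has property* (U) *on $V$ if and only if every problem $VI(X+c,F-q)$ has at most one solution in $V$. In that case $e$ is injective on $V$.*

(ii) *If $X$ is polyhedral, then* (U) *and* (U\*) *are equivalent.*

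(iii) *Let $X=X_1\times\cdots\times X_m$, and suppose that $\max_i\langle F_i(x)-F_i(x'),x_i-x_i'\rangle>0$ for all distinct $x,x'\in V$. Then $F$ has property* (U\*) *on $V$.*

*Proof.* (i) A point $x$ solves $VI(X+c,F-q)$ if and only if $q-F(x)\in N(x-c)$. Thus two solutions $x,x'$ give the chord $(x'-x,F(x)-F(x'))$. Conversely, suppose that this pair is the chord from $(u,\nu)$ to $(u',\nu')$. Then $x$ and $x'$ solve the problem with $c=x-u$ and $q=F(x)+\nu$. Finally, if $e(x)=e(x')$, then by Lemma 2.1(i) the pair is the chord from $(H(x),e(x)-F(x))$ to $(H(x'),e(x')-F(x'))$.

(ii) The graph of $N$ is a finite union of polyhedra. Hence so is $C$, and $C$ is closed.

(iii) Every $(\xi,\omega)$ in the closure of $C$ satisfies $\langle\xi_i,\omega_i\rangle\ge0$ for all $i$. □

Part (iii) covers strictly monotone mappings on any $X$ and P-functions on boxes.

Let $X_\infty$ be the recession cone of $X$, and put $X_\infty^*:=\{w\mid\langle w,v\rangle\ge0\text{ for all }v\in X_\infty\}$.

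**Definition 2.2** A matrix $A$ satisfies *condition* (R) if $v=0$ is the only vector with
$$v\in X_\infty,\qquad A^Tv\in X_\infty^*,\qquad\langle v,A^Tv\rangle=0 .$$

**Lemma 2.3** *If $A$ satisfies condition* (R), *then there is $\kappa>0$ such that*
$$\Psi(z):=z-Pz+A^TPz \tag{2}$$
*satisfies $\|\Psi(z)\|\ge\kappa\|z\|$ whenever $\|z\|$ is sufficiently large.*

*Proof.* Otherwise there are $z^k$ with $\|z^k\|\to\infty$ and $\Psi(z^k)/\|z^k\|\to0$. We may assume that $(Pz^k,z^k-Pz^k)/\|z^k\|\to(v,\nu)$. Then $\|v+\nu\|=1$, $v\in X_\infty$ and $\nu=-A^Tv$.

Normal vectors of $X$ have nonpositive inner products with recession directions, so $-\nu\in X_\infty^*$. For fixed $y\in X$ we have $\langle z^k-Pz^k,Pz^k-y\rangle\ge0$, which gives $\langle\nu,v\rangle\ge0$. Hence $\langle\nu,v\rangle=0$. Condition (R) now gives $v=\nu=0$, a contradiction. □

## 3. Local minimizers of the gap functions

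Throughout this section $\bar x\in R^n$ is a point that does not solve $VI(X,F)$. We assume that one of the following holds on a neighborhood $V$ of $\bar x$.

- **(A1)** $F$ has property (U\*) on $V$.
- **(A2)** $F$ has property (U) on $V$, $F$ is Lipschitz on $V$, and $X$ is bounded.
- **(A3)** $F$ has property (U) on $V$, $F$ is continuously differentiable on $V$, and $F'(\bar x)$ satisfies condition (R).

Let $t>0$ be so small that the closed ball $B$ with center $\bar x$ and radius $t$ lies in $V$ and contains no solution. In cases (A2) and (A3) we also choose a matrix $A$ and a number $\varepsilon>0$ such that $x\mapsto F(x)-Ax$ is $\varepsilon$-Lipschitz on $B$ and the mapping (2) satisfies
$$\lim_{\|z\|\to\infty}\|\Psi(z)\|=\infty,\qquad\limsup_{\|z\|\to\infty}\frac{\varepsilon\|Pz\|}{\|\Psi(z)\|}<\frac18 . \tag{3}$$
In case (A2), take $A=0$ and a Lipschitz constant $\varepsilon$ of $F$. In case (A3), take $A=F'(\bar x)$ and $\varepsilon=\kappa/9$, with $\kappa$ from Lemma 2.3; this is admissible for all sufficiently small $t$.

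Let $S:=\{\theta\in R^n\mid\|\theta\|=t\}$ and $b:=\bar x-F(\bar x)$. For $\|\theta\|\le t$ define
$$\eta:=F(\bar x)-F(\bar x+\theta),\qquad\zeta:=\theta+\eta,\qquad E(\theta):=e(\bar x+\theta)-e(\bar x),$$
$$\varphi_\theta(z):=d(z+\zeta)-d(z)-\langle\eta,z\rangle .$$
The vectors $\eta$ and $\zeta$ are always understood as functions of $\theta$. The gradient
$$\nabla\varphi_\theta(z)=\theta-P(z+\zeta)+Pz$$
is bounded, and it is $2$-Lipschitz in $z$.

The first proposition shows that $\varphi_\theta$ has no critical points for $\theta\in S$, and that its values control the increments of the D-gap function.

**Proposition 3.1**

(i) *For every $z$, the pair $\big(\theta-\nabla\varphi_\theta(z),\ \eta+\nabla\varphi_\theta(z)\big)$ is a chord. In particular, $\nabla\varphi_\theta(z)\ne0$ for $\theta\in S$.*

(ii) *$\nabla\varphi_\theta(b)=E(\theta)$.*

(iii) *For $\beta>1$, the point $a(\theta):=b+(\beta-1)e_\beta(\bar x+\theta)$ satisfies*
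$$\varphi_\theta(a(\theta))-\varphi_\theta(b)\ \ge\ g_\beta(\bar x+\theta)-g_\beta(\bar x). \tag{4}$$

*Proof.* The pair in (i) is the chord from $(Pz,z-Pz)$ to $(P(z+\zeta),z+\zeta-P(z+\zeta))$. For $\theta\in S$, property (U) says that $(\theta,\eta)$ is not a chord. This proves (i).

Put $x:=\bar x+\theta$. Since $b+\zeta=x-F(x)$, we have $P(b+\zeta)=H(x)$ and $Pb=H(\bar x)$. This gives (ii). By Lemma 2.1(ii) and $F(x)=F(\bar x)-\eta$, we also have
$$\varphi_\theta(b)=\tfrac12\|\eta\|^2-\langle\eta,\bar x\rangle-f(x)+f(\bar x). \tag{5}$$

For (iii), write $a:=a(\theta)$ and
$$w:=e_\beta(x),\qquad\bar w:=e_\beta(\bar x),\qquad r:=\bar w-w,\qquad\nu:=\beta w-F(x).$$
Then $a+\zeta=H_\beta(x)+\nu$ with $\nu\in N(H_\beta(x))$, so $d(a+\zeta)=\frac12\|\nu\|^2$. Moreover,
$$a=(\bar x-\bar w)+(\nu+r-\eta),\qquad \bar x-\bar w\in X,$$
so $d(a)\le\frac12\|\nu+r-\eta\|^2$. Substituting these relations into the definition of $\varphi_\theta$ and expanding, we get
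$$\varphi_\theta(a)\ge\tfrac12\|\eta\|^2-\langle\eta,\bar x\rangle+\langle\eta,\bar w\rangle-\langle\nu,r\rangle-\tfrac12\|r\|^2 .$$
By Lemma 2.1(ii),
$$\langle\eta,\bar w\rangle-\langle\nu,r\rangle=\langle F(\bar x),\bar w\rangle-\langle F(x),w\rangle+\beta\langle w,w-\bar w\rangle=f_\beta(\bar x)-f_\beta(x)+\tfrac\beta2\|r\|^2 .$$
Subtracting (5) yields
$$\varphi_\theta(a)-\varphi_\theta(b)\ge g_\beta(x)-g_\beta(\bar x)+\tfrac{\beta-1}2\|r\|^2,$$
and (4) follows. □

The next proposition is a deformation result. In cases (A2) and (A3), the gradient of $\varphi_\theta$ may tend to zero as $z\to\infty$. We compensate for this by moving $\theta$ as well as $z$.

**Proposition 3.2** *Let $h:S\to R$ be continuous, and Lipschitz in cases* (A2) *and* (A3). *Put*
$$W(\theta,z):=\varphi_\theta(z)-h(\theta),\qquad\Omega:=\{(\theta,z)\in S\times R^n\mid W(\theta,z)>0\}.$$
*Let $z_0,z_1:S\to R^n$ be continuous, with $(\theta,z_i(\theta))\in\Omega$ for all $\theta\in S$ and $i=0,1$. Then the two mappings $\theta\mapsto(\theta,z_i(\theta))$ are homotopic in $\Omega$.*

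*Proof.* Put $z_\lambda:=(1-\lambda)z_0+\lambda z_1$ for $\lambda\in[0,1]$. Choose $L>0$ such that $W(\theta,z_\lambda(\theta))>-L$ for all $\theta$ and $\lambda$. We shall construct a continuous flow $\Phi_\tau$, $\tau\ge0$, on $S\times R^n$ and a constant $\rho>0$ such that, along each trajectory, $W$ is locally Lipschitz in $\tau$ and
$$\frac{dW}{d\tau}\ge\rho\quad\text{for almost all }\tau\text{ with }|W|\le L. \tag{6}$$

Assume for the moment that this has been done. Then
$$W(\Phi_\tau(p))\ge\min\{L,\ W(p)+\rho\tau\}\quad\text{whenever } W(p)>-L .$$
Hence the flow preserves $\Omega$, and for $T:=2L/\rho$ all points $\Phi_T(\theta,z_\lambda(\theta))$ lie in $\Omega$. The required homotopy has three stages. First let the mapping with $\lambda=0$ flow for time $T$. Then move $\lambda$ from $0$ to $1$. Finally reduce the flow time from $T$ to $0$.

It remains to construct the flow.

*Case 1:* (A1) *holds.* Since $S$ is compact, the distance from $(\theta,\eta)$ to $C$ is bounded away from zero for $\theta\in S$. By Proposition 3.1(i), so is $\|\nabla\varphi_\theta(z)\|$ on $S\times R^n$. Keep $\theta$ fixed and solve $\dot z=\nabla\varphi_\theta(z)$. The right-hand side is bounded, continuous, and uniformly Lipschitz in $z$, so the flow exists and is continuous. As $dW/d\tau=\|\nabla\varphi_\theta(z)\|^2$, we obtain (6).

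*Case 2:* (A2) *or* (A3) *holds.* We first record two estimates. Since $\zeta$ is bounded and $\nabla d$ is nonexpansive,
$$\varphi_\theta(z)=\langle\theta,z-Pz\rangle-\langle\eta,Pz\rangle+O(1)$$
uniformly on $S\times R^n$. Also $\|\eta+A\theta\|\le\varepsilon t$. Hence, for some constant $K$,
$$|W(\theta,z)-\langle\theta,\Psi(z)\rangle|\le t\,(\varepsilon\|Pz\|+K). \tag{7}$$

Next, along a continuously differentiable curve $(\theta(\tau),z(\tau))$ in $S\times R^n$, the functions $\eta$ and $h$ are locally Lipschitz in $\tau$. Almost everywhere we have $\|\dot\eta+A\dot\theta\|\le\varepsilon\|\dot\theta\|$ and
$$\frac{dW}{d\tau}=\langle\nabla\varphi_\theta(z),\dot z\rangle+\langle\dot\theta+\dot\eta,\nabla d(z+\zeta)\rangle-\langle\dot\eta,z\rangle-\dot h .$$
Using $\|\nabla d(z+\zeta)-(z-Pz)\|\le\|\zeta\|$ and enlarging $K$ if necessary, we obtain
$$\frac{dW}{d\tau}\ge\langle\nabla\varphi_\theta(z),\dot z\rangle+\langle\dot\theta,\Psi(z)\rangle-(\varepsilon\|Pz\|+K)\|\dot\theta\| . \tag{8}$$

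By (3), there is $R_1>0$ such that
$$\|\Psi(z)\|\ge2,\qquad\varepsilon\|Pz\|+K+L/t\le\tfrac18\|\Psi(z)\|\qquad\text{for }\|z\|\ge R_1. \tag{9}$$
Let $\chi:R^n\to[0,1]$ be Lipschitz, equal to $0$ for $\|z\|\le R_1$ and to $1$ for $\|z\|\ge R_1+1$. Let $\Pi_\theta$ be the orthogonal projection onto $\theta^\perp$. Consider the system
$$\dot z=\nabla\varphi_\theta(z),\qquad\dot\theta=\chi(z)\,\frac{\Pi_\theta\Psi(z)}{\|\Psi(z)\|},$$
where $\dot\theta=0$ if $\chi(z)=0$. This vector field is bounded, locally Lipschitz and tangent to $S\times R^n$, so it generates a continuous flow.

If $|W|\le L$ and $\|z\|\ge R_1$, then (7) and (9) give $|\langle\theta,\Psi(z)\rangle|\le\frac t8\|\Psi(z)\|$. Therefore
$$\langle\dot\theta,\Psi(z)\rangle\ge\tfrac{63}{64}\chi(z)\|\Psi(z)\|,\qquad\|\dot\theta\|\le\chi(z).$$
If $\|z\|\le R_1$, then $\dot\theta=0$. In both situations (8) and (9) show that, almost everywhere on $\{|W|\le L\}$,
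$$\frac{dW}{d\tau}\ge\|\nabla\varphi_\theta(z)\|^2+\chi(z).$$
The right-hand side is at least $1$ for $\|z\|\ge R_1+1$. On the compact set $S\times\{\|z\|\le R_1+1\}$ it is continuous and, by Proposition 3.1(i), positive. This proves (6). □

We can now prove the main result. It is stated for general $G$, with $\|x\|_G:=\langle x,Gx\rangle^{1/2}$.

**Theorem 3.1** *Assume that $F$ is continuous, that $\bar x$ does not solve $VI(X,F)$, and that one of* (A1), (A2), (A3) *holds. Then the following statements are true for all sufficiently small $t>0$.*

(a) *If $\bar x\in X$, there is $x\in X$ with $\|x-\bar x\|_G=t$ and $f(x)<f(\bar x)$.*

(b) *For each $\beta>1$, there is $x\in R^n$ with $\|x-\bar x\|_G=t$ and $g_\beta(x)<g_\beta(\bar x)$.*

*Proof.* Let $t$ be as at the beginning of this section. Put $\beta_0:=2$ for (a) and $\beta_0:=\beta$ for (b). Since $B$ contains no solution, we can choose $s\in(0,\frac12]$ such that
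$$s\max_{\|\theta\|\le t}\|E(\theta)\|<\Big(1-\frac1{\beta_0}\Big)\min_{x\in B}\|e(x)\| . \tag{10}$$
Define
$$b_\theta:=b-sE(\theta),\qquad h(\theta):=\varphi_\theta(b_\theta),\qquad\delta:=\frac s2\min_{\theta\in S}\|E(\theta)\|^2 .$$
Then $\delta>0$ by Lemma 2.2(i), and $h$ has the regularity required in Proposition 3.2. Let $W$ and $\Omega$ be as in that proposition. Since $\nabla\varphi_\theta$ is $2$-Lipschitz and $\nabla\varphi_\theta(b)=E(\theta)$,
$$W(\theta,b)\ge(s-s^2)\|E(\theta)\|^2\ge\delta\quad\text{for all }\theta\in S. \tag{11}$$

Suppose that the assertion under consideration is false. We claim that, for some $\beta\ge\beta_0$,
$$g_\beta(\bar x+\theta)>g_\beta(\bar x)-\delta\quad\text{for all }\theta\in S. \tag{12}$$
For (b) this is immediate. For (a), note that $g_\beta$ is continuous in $x$ and nondecreasing in $\beta$. By Lemma 2.1(ii), as $\beta\to\infty$, the value $g_\beta(x)$ tends to $f(x)$ if $x\in X$, and to $+\infty$ otherwise. Since (a) is assumed false, the relatively open sets
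$$\{\theta\in S\mid g_\beta(\bar x+\theta)>f(\bar x)-\delta\},\qquad\beta\ge2,$$
cover $S$. They increase with $\beta$, so one of them equals $S$. As $g_\beta(\bar x)\le f(\bar x)$, this gives (12).

Let $a(\theta)$ be as in Proposition 3.1(iii) for this $\beta$. By (4), (11) and (12), we have $W(\theta,a(\theta))>0$ on $S$. Proposition 3.2 shows that $\theta\mapsto(\theta,b)$ and $\theta\mapsto(\theta,a(\theta))$ are homotopic in $\Omega$.

Since $W(\theta,b_\theta)=0$, the continuous mapping $(\theta,z)\mapsto z-b_\theta$ does not vanish on $\Omega$. Composing the homotopy with it, we find that
$$\theta\mapsto sE(\theta)\qquad\text{and}\qquad\theta\mapsto(\beta-1)e_\beta(\bar x+\theta)+sE(\theta) \tag{13}$$
are homotopic as mappings from $S$ to $R^n\setminus\{0\}$.

By Lemma 2.1(iii), $(\beta-1)\|e_\beta\|\ge(1-1/\beta_0)\|e\|$. Hence, by (10), the second mapping in (13) has no zero in the whole ball $\|\theta\|\le t$. It is therefore homotopic to a constant.

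On the other hand, $e$ is injective on $B$. Thus
$$e\Big(\bar x+\frac{\theta}{1+\lambda}\Big)-e\Big(\bar x-\frac{\lambda\theta}{1+\lambda}\Big),\qquad\lambda\in[0,1],$$
is a homotopy in $R^n\setminus\{0\}$ from $E$ to an odd mapping. By Borsuk's theorem [4, Theorem 4.1], an odd continuous mapping $S\to R^n\setminus\{0\}$ has odd degree, so it is not homotopic to a constant. This contradiction completes the proof. □

**Corollary 3.1** *Assume that $F$ is continuous and satisfies* (1), *and that one of the following holds:*

(i) *$X$ is polyhedral or, more generally, $F$ has property* (U\*) *on $R^n$;*

(ii) *$X$ is bounded and $F$ is locally Lipschitz;*

(iii) *$F$ is continuously differentiable and $F'(x)$ satisfies condition* (R) *for every $x$.*

*Then every local minimizer of $f$ on $X$, and every local minimizer of $g_\beta$ on $R^n$, solves $VI(X,F)$. Moreover, every nonempty bounded level set $\{x\in X\mid f(x)\le\gamma\}$ is connected and contains the unique solution.*

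*Proof.* The first assertion follows from Lemma 2.2 and Theorem 3.1. On a nonempty bounded level set $f$ attains its minimum over $X$. The minimizer is a solution $x^*$, which is unique by (1). If $\gamma=0$, the level set is $\{x^*\}$.

Let $\gamma>0$ and $O:=\{x\in X\mid f(x)<\gamma\}$. Each component of $O$ is open in $X$, and the minimum of $f$ over its closure is attained in the component itself. This point is a local minimizer, so it equals $x^*$. Hence $O$ is connected. By Theorem 3.1(a), every point of $X$ with $f=\gamma$ lies in the closure of $O$. Thus the level set is connected. □

We close this section with three examples, all with $G=I$. The first shows that local minimizers cannot be replaced by stationary points in Corollary 3.1, even for affine $F$. The mechanism is that stationarity involves the transposed matrix, as in the theory of row and column sufficient matrices [3].

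**Example 3.1** Write $r^+:=\max\{r,0\}$ and $r^-:=\max\{-r,0\}$. For $x\in R^4$ put $u:=\frac12(x_2^+)^2$ and $v:=\frac12(x_2^-)^2$. Let
$$X:=\{x\in R^4\mid x_3\ge u,\ x_4\ge v\},\qquad Ax:=(x_3-x_4,\ x_2-x_1,\ x_3-x_1,\ x_4+x_1),$$
and $F(x):=Ax+(1,1,2,0)$.

*Uniqueness.* If $q\in Ax+N(x)$, there are multipliers $\lambda,\mu\ge0$, complementary to the two constraints, with
$$x_3-x_4=q_1,\qquad x_2-x_1+\lambda x_2^+-\mu x_2^-=q_2,\qquad x_3-x_1-\lambda=q_3,\qquad x_4+x_1-\mu=q_4 .$$
The last two equations give
$$x_3=\max\{u,\ x_1+q_3\},\qquad\lambda=(u-x_1-q_3)^+,$$
$$x_4=\max\{v,\ q_4-x_1\},\qquad\mu=(v+x_1-q_4)^+ .$$
After substitution, the left-hand side of the second equation is strictly increasing in $x_2$ and strictly decreasing in $x_1$. So it determines $x_2$ as a strictly increasing function of $x_1$.

As functions of $x_1$, the coordinate $x_3$ is then nondecreasing and $x_4$ is nonincreasing. The former is strictly increasing where $x_2\ge0$, and the latter is strictly decreasing where $x_2\le0$. Hence the first equation has at most one root, and (1) holds.

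*Condition* (R). We have $X_\infty=\{w\mid w_2=0,\ w_3\ge0,\ w_4\ge0\}$. On this cone,
$$A^Tw=(w_4-w_3,\ 0,\ w_1+w_3,\ w_4-w_1),\qquad\langle w,A^Tw\rangle=w_3^2+w_4^2 .$$
If the last expression vanishes and $A^Tw\in X_\infty^*$, then $w_3=w_4=0$ and $\pm w_1\ge0$. So (R) holds.

*A false stationary point.* At $\bar x:=(1,0,0,0)$ we have $F(\bar x)=(1,0,1,1)$, $H(\bar x)=0$ and $f(\bar x)=\frac12$. The gradient formula of [6] gives
$$\nabla f(\bar x)=F(\bar x)+(A^T-I)\bar x=(0,0,2,0).$$
Since $x_3\ge0$ on $X$, the point $\bar x$ is stationary. Furthermore, for $\sigma\neq0$,
$$f\big((1+\sigma)\bar x\big)=\tfrac12+\max_{y\in X}\Big\{\sigma y_2-(1-\sigma)y_3-(1+\sigma)y_4-\tfrac12(y_2^2+y_3^2+y_4^2)\Big\}>\tfrac12 ,$$
as one sees by taking $y_2$ small with the sign of $\sigma$ and $y_3,y_4=O(y_2^2)$. Thus $f$ increases along Fukushima's direction $H(\bar x)-\bar x$. Nevertheless, by Theorem 3.1, $\bar x$ is not a local minimizer.

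**Example 3.2** The translations in (1) cannot be omitted. Let $X:=\{x\in R^2\mid x_2\ge0\}$, $\bar x:=(0,1)$ and $\sigma:=x_2-1$.

Cutting off the quadratic term in a small disc gives a diffeomorphism $T_1$ of $R^2$ that equals $(x_1,x_2-2\sigma^2)$ near $\bar x$ and is the identity outside that disc. Let $T_2$ rotate each circle about $\bar x$ through an angle depending smoothly on its radius, equal to $\pi$ for radii at most $\frac14$ and to $0$ for radii at least $\frac12$.

Then $T_2\circ T_1$ maps $X$ bijectively onto itself and is the identity near the boundary. So for $F:=T_2\circ T_1+(0,1)$, every problem $VI(X,F-q)$ has exactly one solution. Near $\bar x$, however, $F(x)=(-x_1,\ 2-\sigma+2\sigma^2)$ and
$$f(x)=\tfrac12F_1(x)^2+F_2(x)x_2-\tfrac12x_2^2=\tfrac32+\tfrac12x_1^2+\tfrac12\sigma^2+2\sigma^3 .$$
Hence $\bar x$ is a strict local minimizer with positive value.

**Example 3.3** Uniqueness in (1) cannot be weakened to convexity of the solution sets. For $X=[0,1]$ and $F\equiv\frac14$, all problems $VI(X+c,F-q)$ have convex solution sets, but $f=\frac1{32}$ on $[\frac14,1]$.

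## 4. Algorithm and global convergence

Under (1), a method based on $\nabla f$ may stop at a false stationary point. Theorem 3.1 shows that one extra trial point per iteration, drawn from a ball of arbitrarily small fixed radius, removes this difficulty.

**Algorithm 4.1**

*Step 0.* Choose $x^0\in X$ and $\Delta>0$. Set $k:=0$.

*Step 1.* If $f(x^k)=0$, stop.

*Step 2.* Choose $w^k\in X$ with $f(w^k)\le f(x^k)$, as a measurable function of the preceding iterations.

*Step 3.* Draw $u^k$ uniformly from the unit ball, independently of the past, and put $y^k:=P(w^k+\Delta u^k)$.

*Step 4.* Set $x^{k+1}:=y^k$ if $f(y^k)<f(w^k)$, and $x^{k+1}:=w^k$ otherwise. Set $k:=k+1$ and go to Step 1.

In Step 2 one may use an iteration of the Newton and trust region method of [15] when it is defined, and $w^k:=x^k$ otherwise.

**Theorem 4.1** *Assume that the hypotheses of Corollary 3.1 hold and that $L_0:=\{x\in X\mid f(x)\le f(x^0)\}$ is bounded. Then, for every $\Delta>0$, with probability one Algorithm 4.1 either stops at the unique solution of $VI(X,F)$ or generates a sequence converging to it.*

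*Proof.* Fix $\gamma>0$ and put $K_\gamma:=\{x\in L_0\mid f(x)\ge\gamma\}$. By Theorem 3.1(a), for each $x\in K_\gamma$ there is $u$ with $\|u\|<1$ and $f(P(x+\Delta u))<f(x)$. This inequality persists, with a uniform margin, in a neighborhood of $(x,u)$. Since $K_\gamma$ is compact, there are $\delta,p>0$ such that
$$\mathrm{Prob}\{f(P(x+\Delta u^k))\le f(x)-\delta\}\ge p\quad\text{for all }x\in K_\gamma .$$

Thus, whenever $f(x^k)\ge\gamma$, with conditional probability at least $p$ we have either $f(x^{k+1})<\gamma$ or $f(x^{k+1})\le f(x^k)-\delta$. The second event can occur at most $f(x^0)/\delta$ times. By the conditional Borel–Cantelli lemma, almost surely $f(x^k)<\gamma$ for some $k$.

As $\gamma$ is arbitrary and $f(x^k)$ is nonincreasing, almost surely the algorithm stops or $f(x^k)\to0$. The conclusion follows because $f$ has exactly one zero in the compact set $L_0$. □

## 5. Concluding remarks

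We have shown that, for polyhedral $X$ with continuous $F$ and for bounded $X$ with locally Lipschitz $F$, uniqueness of solutions under translations and constant perturbations excludes false local minimizers of the regularized gap function and of the D-gap function. The argument gives no estimate of the decrease, and we claim no rate of convergence for Algorithm 4.1.

Two questions remain open. For unbounded nonpolyhedral $X$ we needed property (U\*) or condition (R), and we do not know whether (1) alone is sufficient. For nonlinear $F$, we do not know whether (1) can be replaced by the assumption that each Newton subproblem is uniquely solvable for every constant term.
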